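\documentclass{llncs}

\RequirePackage[margin=1.2in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\guess}{\mathsf{guess}}
\newcommand{\tour}{\mathrm{tour}}

\begin{document}

\title{A Fixed Speaking Order Can Cost a Linear Factor\\ in Multi-party Interactive Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study interactive coding for $n$ parties when the order of speaking is fixed in advance, both in the noiseless protocol and in its simulation. Constant overhead is known to be possible if the simulation may adapt its order to the noise, or if the parties speak in a regular rotation, as in the work of Lewko and Vitercik. We show that for long protocols a fixed order costs, in the worst case, a factor linear in $n$, however small the noise. On any strongly connected network $G$ of binary symmetric channels with capacity $0<C<1$, the worst-case overhead is at least $h(G)/C$, where $h(G)\ge n$ is the Held--Karp bound of $G$. For protocols with long messages this constant is exact. For arbitrary protocols, as the noise tends to zero, the worst-case overhead tends to $n$ on the complete network and to $2(n-1)$ on trees. The lower bound $h(G)$ also holds against an adversary whose number of errors is only logarithmic in the length of the protocol.
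\end{abstract}

\section{Introduction}

Shannon \cite{Sha48} showed that the cost of protecting a message against noise vanishes as the noise does. Schulman \cite{Sch92,Sch96} showed that a conversation between two parties can be protected at the cost of a constant factor. With $n$ parties a further question arises, namely who should speak next.

Call a protocol \emph{static} if the sender and receiver of each transmission are fixed before it starts. This property is worth keeping when a protocol is made resilient. Every party then knows its workload in advance, noise cannot shift work from one party to another, and no information can be hidden in timing or silence. It also appears cheap to keep, since the designer of the simulation knows the whole speaking order of the original protocol and can tailor a schedule to it.

In this work we show that tailoring does not help in the worst case. There are static protocols for which, under any positive rate of noise, a static simulation can do essentially no better than to give all $n$ parties a turn for every bit of the original. We determine the resulting overhead exactly in several settings.

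\subsection{Prior Work in the Multiparty Setting}

Rajagopalan and Schulman \cite{RS94} treated random noise, and Hoza and Schulman \cite{HS16} adversarial noise, for protocols that use every link in every round. Their simulations are static, but putting a general protocol into this form multiplies its communication by $\Omega(n)$.

Jain, Kalai, and Lewko \cite{JKL15} avoid this loss. On networks with a spanning star, they compile any static protocol with constant overhead against a $\Theta(\frac1n)$ fraction of adversarial errors. Their coordinator decides whom to address according to the errors it has seen, so the compiled protocol is not static. The constant-overhead schemes of Gelles, Kalai, and Ramnarayan \cite{GKR19}, which also withstand insertions and deletions, adapt to the noise as well.

Lewko and Vitercik \cite{LV15} observed that this adaptivity can unbalance the parties' workloads. As a step toward a balanced compiler, they made the coordinator follow a fixed order. They did so for synchronous protocols, and for protocols made of windows in which each party speaks once and for equally long. Our starting point is the question of whether this can be done for every static protocol, or at least for every balanced one.

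The lower bounds that we know of on the communication overhead of static protocols in point-to-point networks are at most logarithmic. For constant random noise they are $\Omega(\log n/\log\log n)$ on a star \cite{BEGH16} and $\Omega(\log n)$ on a cycle \cite{GK17}. Jain et al.\ also rule out black-box static simulations against a much stronger adversary, who may corrupt a constant fraction of every party's communication.

\subsection{Our Results}

The \emph{overhead} of a simulation is its number of channel uses divided by the length $L$ of the noiseless protocol. A discrete memoryless channel is \emph{noisy} if some output has positive probability under every input. Binary symmetric and erasure channels with positive error probability are examples. For a directed network $G$, let $\delta^+(S)$ be the set of arcs leaving a set $S$ of parties. The \emph{Held--Karp bound} \cite{HK70} is
\[
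h(G)=\min\Big\{\sum_a x_a \;:\; x\ge 0,\ \sum_{a\in\delta^+(S)}x_a\ge 1\text{ for every nonempty proper }S\Big\}.
\]
It lies between $n$ and $2(n-1)$. Let $\tour(G)\geq h(G)$ be the length of a shortest closed walk through all parties.

\begin{theorem}\label{main}
Fix a strongly connected network $G$ on $n\ge2$ parties and $\eta\in(0,1)$. The following hold as $L\to\infty$.
\begin{enumerate}
\item For every noisy channel $W$ of capacity $C>0$, there are arbitrarily long static protocols for which every static simulation over $W$ with overhead at most $(1-\eta)h(G)/C$ succeeds with probability $o(1)$. Their messages can be taken longer than any given constant.
\item There are arbitrarily long static protocols for which every binary static simulation with overhead at most $(1-\eta)h(G)$ succeeds with probability $o(1)$ against some adversary who flips $\mathcal O_{G,\eta}(\log L)$ bits.
\item For every channel $W$ of capacity $C>0$ there is a $k_0$ such that every static protocol with average message length at least $k_0$ has a static simulation over $W$ with overhead at most $(1+\eta)h(G)/C$ that succeeds with probability $1-o(1)$.
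\item There is an $\epsilon=\epsilon(n,\eta)>0$ such that every static protocol has a deterministic binary static simulation that is resilient to an $\epsilon$ fraction of adversarial errors and has overhead at most $(1+\eta)\cdot2(n-1)$. If $G$ is undirected, the overhead is at most $(1+\eta)\tour(G)$.
\end{enumerate}
On the complete network, the protocols in items 1 and 2 can be chosen so that each party sends a $(1\pm\eta)/n$ share of the bits.
\end{theorem}

The lower bounds allow shared randomness and unbounded computation, and make no black-box assumption. Items 1 and 3 together say that, for long messages, the capacity of static interactive coding is exactly $C/h(G)$ for every network and every noisy channel. Over a noiseless binary channel it is $1$.

\begin{corollary}\label{cor}
As the rate of random or adversarial bit flips tends to zero through positive values, the worst-case overhead of static simulations of long static protocols tends to $n$ on every undirected Hamiltonian network, and to $2(n-1)$ on every undirected tree. On the complete network it is $\Theta(n)$ for every fixed adversarial error fraction in $(0,c/n]$, where $c>0$ is an absolute constant.
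\end{corollary}

Thus the adaptivity in \cite{JKL15} saves a factor of $\Theta(n)$, and the fixed-order step of \cite{LV15} does not extend to all balanced protocols. We do not determine the exact constant for protocols with short messages on general networks, or at a fixed noise rate. We also make no claim that our compiler is computationally efficient.

\paragraph{Our Techniques}
The hard protocol consists of phases. Each phase needs a long message to cross some cut of the network, and the sequence of cuts is a word $w$. A schedule also defines a word, which records when each cut has carried enough symbols for one phase. A simulation that simply follows the protocol matches $w$ as a subsequence of this second word. We draw $w$ from a Markov chain for which a schedule chosen without knowledge of $w$ loses the full factor $h(G)$.

The actual schedule does know $w$. We therefore compare the executions that have suffered $0,1,\dots,K-1$ well-placed bursts of noise, for a constant $K$. At each moment they work on disjoint parts of $w$, yet they share one schedule. If it served all of them well, the parts read by the delayed executions would predict the parts read by those ahead. This is impossible for a random $w$. Random noise produces these bursts with only a tiny constant probability, and a subadditivity argument turns this into failure with probability tending to one.

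It remains to handle simulations that do not follow the protocol. Against random noise the phases have constant length, so the parties sometimes gain ground by guessing. Such luck can be far more likely than a burst, and we cannot discard it with a union bound. Instead, after each phase we reveal a little more of the inputs, until what remains is again spread almost uniformly. This bounds any simulation by the subsequence process with rare \emph{independent} jumps, which our argument can absorb.

\subsection{Additional Related Work}

For two parties, Kol and Raz \cite{KR13} and Haeupler \cite{Hae14} showed that alternating protocols can be coded at a rate tending to $1$ as the noise vanishes. Haeupler conjectured that this fails for static simulations of irregular orders, because errors shift the protocol against the schedule. The closest work to ours is that of Efremenko, Kol, Paramonov, and Saxena \cite{EKPS23}, who proved that for two parties and a large alphabet the rate is bounded by a constant below $1$. The plan of combining pointer chasing with a random order, and reducing to a question about subsequences, comes from these works. The case $n=2$ of Corollary~\ref{cor} gives such a bound for the binary alphabet, with the optimal constant $\frac12$. We do not address the part of the conjecture that concerns a single error.

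If the order of the noiseless protocol may depend on the inputs, a static simulation suffers a loss even without noise; see \cite{BKOS19} for two parties. In our setting the loss is due to noise alone.

\section{Preliminaries}

We first describe the model, and then collect the tools that the lower bound needs. Logarithms are to base $2$ unless written $\ln$.

\subsection{The Noiseless Protocol}

The network $G$ is a strongly connected digraph on $V=\{1,\dots,n\}$. It is \emph{undirected} if the reverse of every arc is an arc. A static protocol $\pi$ of length $L$ has a fixed sequence of $L$ arcs, its \emph{order}. In each step the tail of the current arc sends one bit to its head, computed from its input and the bits it has received. A \emph{message} is a maximal run of steps on the same arc. A party's \emph{local transcript} consists of the bits it sends and receives.

\subsection{More Details of Our Model}

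A static simulation of $\pi$ also has a fixed sequence of arcs, with one channel use per step. This sequence may depend on $\pi$, on the channel and on shared coins, but not on the inputs or the noise. The simulation \emph{succeeds} if every party outputs its local transcript of $\pi$. Our upper bounds hold for all inputs. Our lower bounds hold for uniformly random inputs, even if the parties have private and shared coins and each sender sees the outputs of its own transmissions.

Under random noise, each step is an independent use of a channel $W$ with finite alphabets. Under adversarial noise, each step carries a bit, and an adversary who knows the order and sees the bits may flip a bounded number of them. The \emph{worst-case overhead} is the infimum of those $c$ for which all sufficiently long static protocols have static simulations with overhead at most $c$ and success probability at least $\frac23$ on every input.

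\subsection{Cuts}

Write $h=h(G)$. The sets $\delta^+(\{p\})$ are disjoint, so $h\ge n$. A spanning in-tree and out-tree with the same root give $h\le 2(n-1)$. For a Hamiltonian network, $h=\tour(G)=n$. In an undirected tree every arc forms a cut by itself, so $h=\tour(G)=2(n-1)$.

By linear programming duality there is a probability distribution $\mu$ on nonempty proper subsets of $V$ such that
\begin{equation}\label{dual}
\sum_{S:\,a\in\delta^+(S)}\mu_S\le \frac1h\qquad\text{for every arc }a.
\end{equation}
Let $\cS$ be its support and $\mu_{\min}$ its least positive value. On the complete network we take $\mu$ uniform on singletons.

\subsection{Guessing}

For a random variable $X$ in a finite set $\Omega$ and side information $Q$, put
\[
\guess(X\mid Q)=\E\max_x\Pr[X=x\mid Q],\qquad \Delta(X\mid Q)=|\Omega|\cdot\guess(X\mid Q).
\]
The following standard facts are immediate from the definition (compare \cite{DORS08}).
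\begin{itemize}
\item[(G1)] If $Q'$ takes at most $s$ values, then $\Delta(X\mid Q,Q')\le s\,\Delta(X\mid Q)$.
\item[(G2)] $\Delta(X_2\mid Q,X_1)\le\Delta((X_1,X_2)\mid Q)$.
\item[(G3)] If for each value of $Q$ the map $\phi_Q:\Omega\to\Omega'$ sends the uniform distribution to the uniform distribution, then $\Delta(\phi_Q(X)\mid Q)\le\Delta(X\mid Q)$.
\end{itemize}

A value of $X$ is \emph{heavy given $Q$} if its conditional probability exceeds $2/|\Omega|$. The next lemma says that a little information about a table says almost nothing about an unpredictable entry. This idea is familiar from the indexing problem \cite{MNSW98} and from presampling \cite{Unr07}.

\begin{lemma}\label{dilute}
Let $F=(F_y)_y$ be a finite table and $Y$ an index, independent given $Q$. If $\Delta(F\mid Q)\le2^D$ and $\guess(Y\mid Q)\le q$, then the probability that entry $Y$ of $F$ has a value that is heavy given $Q$ is at most $\sqrt{6qD}$.
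\end{lemma}

\begin{proof}
Fix $Q$. Let $f_y$ be the density of $F_y$ with respect to the uniform distribution, and $d_y$ its relative entropy from uniform in nats. Then $d_y$ is the uniform average of $f_y\ln f_y-f_y+1$. This expression is nonnegative, and it is at least $f_y/6$ where $f_y>2$. So $F_y$ is heavy with probability at most $6d_y$. With $q(Q)=\max_y\Pr[Y=y\mid Q]$, the conditional probability in question is at most
\[
\min\Big\{1,\,6q(Q)\sum_yd_y\Big\}\le\Big(6q(Q)\sum_yd_y\Big)^{1/2}.
\]
By subadditivity of entropy, $\sum_yd_y$ is at most the relative entropy of $F$, and hence at most the natural logarithm of its largest density. Jensen's inequality gives $\E\sum_yd_y\le D$. Now apply Cauchy--Schwarz. \qed
\end{proof}

We also use the classical strong converse with feedback \cite{Wol78}, in the following form.

\begin{lemma}\label{converse}
Let $\gamma>0$, let $W_0$ have capacity at most $C+\gamma$, and let $\ell\ge(C+2\gamma)b$. Let $z\in\{0,1\}^\ell$ take each value with probability at most $4\cdot2^{-\ell}$. A sender uses $W_0$ a fixed number of times, at most $b$. It chooses each input from $z$, the earlier outputs, and other data independent of the channel noise. Then $\guess(z\mid\text{outputs})\le2^{-\Omega(b)}$ for large $b$, with constants depending only on $W_0$ and $\gamma$.
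\end{lemma}

\begin{proof}
There is an output distribution $\psi$ from which every $W_0(\cdot\mid x)$ has relative entropy at most the capacity \cite{Gal68}. Let $\imath=\sum_t\log(W_0(y_t\mid x_t)/\psi(y_t))$, where $x_t,y_t$ are the inputs and outputs. By Azuma's inequality, $\imath>(C+\frac32\gamma)b$ with probability $2^{-\Omega(b)}$. The number $2^{\imath}$ is the likelihood ratio against the experiment in which the outputs are drawn independently from $\psi$. In that experiment any guess is right with probability at most $4\cdot2^{-\ell}$. So the probability that the guess is right and $\imath\le(C+\frac32\gamma)b$ is at most $4\cdot2^{-\gamma b/2}$. \qed
\end{proof}

Finally, $X$ is \emph{dominated} by $X'$ if $\Pr[X\ge a]\le\Pr[X'\ge a]$ for all $a$.

\section{Our Compiler}

\subsection{Overview}

The compiler has two stages. The first makes the order periodic, and accounts for nearly all of the overhead. The second protects a periodic protocol by simulating it in chunks and rewinding, in the manner of \cite{Sch92,BK12,LV15}. Since all chunks have the same order, a rewind does not disturb the schedule.

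\subsection{Making the Order Periodic}

\begin{clm}\label{route}
A static protocol $\pi$ of length $L$ has noiseless static simulations with periodic order and each of the following parameters.
\begin{enumerate}
\item[(a)] The period is $2(n-1)$ and the length is $2(n-1)L$.
\item[(b)] If $G$ is undirected, the period is $\tour(G)$ and the length is at most $\tour(G)L$.
\item[(c)] For an integer $P$ depending only on $G$, and any $s\geq1$, the period consists of $Ph$ packets, each of $s$ consecutive bits on one arc. The length is at most $hL$ plus $nPhs$ for each message of $\pi$.
\end{enumerate}
\end{clm}

\begin{proof}
For (a), relay each bit up a spanning in-tree and down a spanning out-tree, sending dummy bits where necessary.

For (b), take a closed walk of length $t=\tour(G)$ and give each party one position on it. A token moves along the walk to the sender of the first bit, carries that bit to its receiver, moves on to the next sender, and so forth. This makes $2L$ legs. A leg of length $d>0$ has length $t-d$ on the reversed walk, and a leg of length $0$ has length $0$ on both. So in one of the two directions the total is at most $tL$.

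For (c), take a rational optimum $x$ of the program defining $h$, with $Px$ integral. A period has $Px_a$ packets on arc $a$. In the multigraph with $Px_a$ copies of $a$, at least $P$ arcs leave every nonempty proper set. By Menger's theorem any sender has $P$ arc-disjoint paths to any receiver. We launch one packet per period on each path, and advance each packet by one arc per period. A message of $r$ bits then takes at most $r/(Ps)+n$ periods. \qed
\end{proof}

\subsection{Simulating a Periodic Protocol}

We use a systematic linear tree code, as in \cite{Sch96,GHKRW16}. Given $10\times B$ matrices $\Gamma_0,\Gamma_1,\dots$ over $\mathbb F_2$, encode a sequence $x_1,x_2,\ldots\in\mathbb F_2^B$ by the symbols $(x_t,y_t)$, where $y_t=\sum_{i\le t}\Gamma_{t-i}x_i$ consists of ten \emph{parity bits}. Shorter strings are padded with zeros, which are not sent.

\begin{clm}\label{tree}
For $B\ge2$ the matrices can be chosen so that, if two sequences first differ at position $i$, then for all $t\ge i$ their encodings differ in more than $(t-i+1)/B$ of the positions $i,\dots,t$.
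\end{clm}

\begin{proof}
Choose the matrices at random. By linearity and shifting, a violation is a sequence of some length $d$ with $x_1\ne0$ and at most $d/B$ nonzero symbols in its encoding. At most $2^d\cdot2^d$ sequences have so few nonzero $x_t$. For each of them $y_1,\dots,y_d$ are independent and uniform, because $y_t$ contains the new term $\Gamma_{t-1}x_1$. At least half of the $y_t$ vanish with probability at most $2^d2^{-5d}$. Finally, $\sum_{d\ge1}2^{-2d}<1$. \qed
\end{proof}

\begin{lemma}\label{periodic}
Let the order of $\pi'$ consist of $M$ copies of one chunk of $B\ge2$ arcs, and let $E\ge0$ be an integer. Then $\pi'$ has a deterministic static simulation with $M+(6B+2)E$ iterations, each made of one chunk and at most $11n^2$ control bits. It succeeds whenever at most $E$ iterations contain errors.
\end{lemma}

\begin{proof}
Extend $\pi'$ by chunks of zeros. Party 1 issues one command per iteration, and these commands define a stack of iteration numbers. The command \emph{push} adds the current iteration, and \emph{pop} removes the top entry if there is one. An iteration has the following steps.
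\begin{enumerate}
\item \textbf{Decode.} Each party decodes, to a nearest codeword, the earlier commands and the strings sent in earlier chunks on each of its incoming arcs. Restricting to the iterations on the stack, it forms a candidate local transcript from these strings and the bits it sent itself.
\item \textbf{Check.} Each party checks that all its own bits in the candidate transcript are those that $\pi'$ prescribes. The conjunction of the results goes to party 1 along an in-tree.
\item \textbf{Simulate.} The parties run one chunk, each continuing $\pi'$ from its candidate transcript. On each arc, the sender then sends the parity bits for the sequence of chunk strings it has sent there.
\item \textbf{Command.} Party 1 issues \emph{push} if the conjunction it obtained is true, and \emph{pop} otherwise. The command and its parity bits are relayed along an out-tree.
\end{enumerate}
There are at most $12(n-1)+10n(n-1)\le11n^2$ control bits.

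Suppose a decoding of $t$ symbols first errs at position $i$. By Claim~\ref{tree}, more than $(t-i+1)/(2B)$ of the iterations in $[i,t]$ contain errors. Choosing such intervals greedily from the right covers all such $t$ by disjoint intervals, so there are at most $2BE$ such $t$. Call an iteration \emph{good} if it contains no error and all its decodings are right. At most $(2B+1)E$ iterations are not good.

The stack entry at height $i$ is \emph{correct} if the bits sent in its chunk form the $i$th chunk of the noiseless run. Let $s$ be the height of the stack, and $d$ the length of its longest correct initial part. Any iteration lowers $2d-s$ by at most $1$. A good iteration raises it by $1$. Indeed, if $d=s$, all checks pass and a correct chunk is pushed. If $d<s$, the sender of the first wrong bit fails its check and the stack is popped. So $d\ge M$ after $I=M+(4B+2)E$ iterations.

After $2BE$ more iterations, no decoding can err in its first $I$ positions. Every party then recovers the stack as it stood at time $I$, and with it its local transcript. \qed
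\end{proof}

\section{The Hard Protocol}

\subsection{Overview}\label{hard}

Fix $C>0$, a small $\gamma\in(0,1)$, and an infinite word $w=w_1w_2\cdots$ over $\cS$, to be chosen below. For a large integer $b$, put
\[
\ell=\lceil(C+2\gamma)b\rceil,\qquad k=\lceil\gamma b\rceil .
\]
For each $S\in\cS$ fix an arc $(u_S,v_S)\in\delta^+(S)$.

The inputs sit on a tree of depth $\Lambda$ in which the children of each node are indexed by \emph{keys} in $\{0,1\}^k$. A node at depth $i-1<\Lambda$ has \emph{type} $w_i$. For each node of type $S$, party $u_S$ holds strings $z\in\{0,1\}^\ell$ and $r\in\{0,1\}^k$, and party $v_S$ holds a table $g:\{0,1\}^\ell\to\{0,1\}^k$.

The protocol walks down from the root, one \emph{phase} per level. At a node of type $S$, party $u_S$ sends $z$ and $r$ to $v_S$. Party $v_S$ computes the key $\kappa=g(z)\oplus r$, which is relayed to everyone along a spanning out-tree. The parties then move to child $\kappa$. We call the resulting path the \emph{true path}.

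The length is $L=\Lambda(\ell+nk)$, every message has at least $k$ bits, and every local transcript determines the true path. The mask $r$ ensures the following property, for any starting node and any number of levels.
\begin{itemize}
\item[(K)] If one party's inputs are fixed and the other inputs are uniform, then the sequence of keys is uniform.
\end{itemize}

\subsection{Choosing the Speaking Order}

The \emph{weight} $\mu(\sigma)$ of a finite word $\sigma$ over $\cS$ is the sum of $\mu_S$ over its letters. Let $\Sigma_\omega$ be the set of words of weight at most $\omega$. These have length at most $\lambda=\lceil\omega/\mu_{\min}\rceil$, and $|\Sigma_\omega|\le e^{c_0\omega}$ with $c_0=\ln(|\cS|+1)/\mu_{\min}$.

Write $w(x,y]=w_{x+1}\cdots w_y$. Let $x\cdot\sigma$ be the largest $y\geq x$ such that $w(x,y]$ is a subsequence of $\sigma$. It is found by greedy matching, and it is nondecreasing in $x$.

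For the moment let $w$ be random. Its first letter has law $\mu$. Each later letter is drawn afresh from $\mu$ with probability $\theta$, and otherwise repeats its predecessor. Here $\theta$ is defined by $1/(1-\theta)=1+\gamma/4$.

\begin{clm}\label{blind}
There is a $c_1>0$, depending only on $\mu$ and $\gamma$, such that for all large $\omega$, all $\sigma\in\Sigma_\omega$ and all $x,a\ge0$,
\[
\Pr\big[\,w(x,x+a]\text{ is a subsequence of }\sigma\mid w(0,x]\,\big]\le e^{-c_1(a-(1+\gamma)\omega)}.
\]
\end{clm}

\begin{proof}
Match greedily, revealing the letters of $w$ as they are needed. Let $p$ be the distribution of the letter waiting to be matched. Reading a letter $S$ of $\sigma$ produces a match with probability $p_S$, and changes $p$ to $p'=p-\theta p_S(e_S-\mu)$, where $e_S$ is the point mass at $S$. Define the potential $\Phi(p)=\sum_{R\in\cS}p_R^2/\mu_R\in[0,1/\mu_{\min}]$. Using $p_S^2/\mu_S\ge2p_S-\mu_S$, we get
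\begin{align*}
\Phi(p)-\Phi(p')&=2\theta p_S\Big(\frac{p_S}{\mu_S}-1\Big)-\theta^2p_S^2\Big(\frac1{\mu_S}-1\Big)\\
&\ge\theta\Big((2-\theta)\frac{p_S^2}{\mu_S}-2p_S\Big)\ \ge\ 2\theta\big((1-\theta)p_S-\mu_S\big).
\end{align*}
Sum this over the letters of any word $\sigma'$. From any initial $p$, the expected number of matches in $\sigma'$ is at most $(1+\gamma/4)\mu(\sigma')+c'$, where $c'=1/(2\theta(1-\theta)\mu_{\min})$.

Fix an integer $s\ge8c'/(\gamma\mu_{\min})$. For large $\omega$, cut $\sigma$ into at most $2\omega/(s\mu_{\min})$ pieces of length at most $s$. The bound on the expectation holds for each piece given the letters revealed before it, and these bounds sum to at most $(1+\gamma/2)\omega$. Hoeffding's lemma, applied piece by piece, gives for $c_1>0$
\[
\E\big[e^{c_1(x\cdot\sigma-x)}\mid w(0,x]\,\big]\le\exp\Big(c_1(1+\gamma/2)\omega+\frac{c_1^2s\,\omega}{4\mu_{\min}}\Big).
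\]
Take $c_1=2\gamma\mu_{\min}/s$ and apply Markov's inequality. \qed
\end{proof}

Put $K=\lceil2c_0/(c_1\gamma)\rceil$, which does not depend on $\omega$, and $U=\lceil(1+3\gamma)\omega\rceil$. The next definition describes $K$ executions that follow one another along $w$ and are all served well by one schedule.

\begin{definition}
A \emph{convoy} of duration $H\geq1$ at $x$ consists of integers $f_t(j)$, for $0\le t\le H$ and $0\le j<K$, and a set $\cT\subseteq\{1,\dots,H\}$, such that:
\begin{enumerate}
\item[(i)] $x=f_0(j)\le\dots\le f_H(j)\le x+UH$, and $f_t(j+1)\le f_{t-1}(j)$ wherever both are defined;
\item[(ii)] for each $t\in\cT$, a single word of $\Sigma_\omega$ contains each of the $K$ segments $w(f_{t-1}(j),f_t(j)]$ as a subsequence;
\item[(iii)] $\sum_{t\in\cT}(f_t(j)-f_{t-1}(j))\ge(1+2\gamma)\omega H$ for every $j$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{word}
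For all large $\omega$ there is an infinite word $w$ with no convoy, in which every $U$ consecutive letters contain each $S\in\cS$ with frequency $(1\pm\gamma)\mu_S$.
\end{lemma}

\begin{proof}
Let $w$ be random and condition on $w(0,x]$. Fix $f$ and $\cT$ satisfying (i) and (iii). For $t\in\cT$, let $N_{t,j}$ count the words of $\Sigma_\omega$ that contain each of the segments numbered $j,\dots,K-1$ at time $t$. Thus $N_{t,K}=|\Sigma_\omega|$. Put $\varphi_{t,j}=N_{t,j}/N_{t,j+1}$, with $0/0=0$.

By (i), the prefix $w(0,f_{t-1}(j)]$ determines the words counted by $N_{t,j+1}$, as well as all $\varphi_{t',j}$ with $t'<t$. Averaging Claim~\ref{blind} over these words gives
\[
\E\big[\varphi_{t,j}\mid w(0,f_{t-1}(j)]\,\big]\le\exp\big(-c_1(f_t(j)-f_{t-1}(j)-(1+\gamma)\omega)\big).
\]
By (iii) it follows that $\E\prod_{t\in\cT}\varphi_{t,j}\le e^{-c_1\gamma\omega H}$ for each $j$.

If (ii) holds, then $\prod_j\varphi_{t,j}=N_{t,0}/|\Sigma_\omega|\ge e^{-c_0\omega}$ for every $t\in\cT$. Hence some $j$ has $\prod_{t\in\cT}\varphi_{t,j}\ge e^{-c_0\omega H/K}$. By Markov's inequality and the choice of $K$, condition (ii) has probability at most $Ke^{-c_1\gamma\omega H/2}$. The number of choices of $f$ and $\cT$ is at most
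\[
2^H\binom{UH+H}{H}^K\le 2^H\big(e(U+1)\big)^{KH}=e^{\mathcal O(H\log\omega)}.
\]

Call $(x,H)$ \emph{bad} if there is a convoy of duration $H$ at $x$, or if $H=1$ and $w(x,x+U]$ violates the frequency condition. The latter has probability $e^{-\Omega(U)}$, by the large deviation bound for finite irreducible Markov chains. Badness is determined by $w(x,x+UH]$. We have shown that for large $\omega$ its probability given $w(0,x]$ is at most $e^{-cUH}$, where $c>0$ does not depend on $\omega$.

We avoid all bad pairs by a standard argument for forbidden substrings (compare \cite{RU06,Ros20}). Let $\beta_y$ be the probability that no pair with $x+UH\le y$ is bad. We claim that $\beta_y\ge e^{-c/2}\beta_{y-1}$. By induction on $y$, for large $U$,
\[
\beta_{y-1}-\beta_y\le\sum_{1\le H\le y/U}\beta_{y-UH}\,e^{-cUH}\le\beta_{y-1}\sum_{H\ge1}e^{-cUH/2}\le(1-e^{-c/2})\beta_{y-1}.
\]
So every $\beta_y$ is positive, and compactness gives the infinite word. \qed
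\end{proof}

\subsection{The Effect of Bursts}

From now on $w$ is the fixed word of Lemma~\ref{word}. Given $\sigma_1,\dots,\sigma_H\in\Sigma_\omega$, integer \emph{jumps} $Z_1,\dots,Z_H\ge0$, and a set of \emph{skipped} times, define the \emph{walk from $x$} by
\[
X_0=x,\qquad X_t=\begin{cases}X_{t-1}&\text{if $t$ is skipped,}\\ (X_{t-1}\cdot\sigma_t)+Z_t&\text{otherwise.}\end{cases}
\]
By monotonicity, skipping more times cannot increase $X_H$.

\begin{clm}\label{skip}
If $(\lambda+1)\sum_tZ_t\le\gamma\omega H$, then skipping some set of fewer than $K$ times makes $X_H<x+UH$.
\end{clm}

\begin{proof}
Let $\hat f_t(j)$ be the least value of $X_t$ attainable with at most $j$ skips. Considering whether or not time $t$ is skipped, we see that
\[
\hat f_{t-1}(j)\le\hat f_t(j)\le(\hat f_{t-1}(j)\cdot\sigma_t)+Z_t,\qquad\hat f_t(j+1)\le\hat f_{t-1}(j).
\]
So $f=\min\{\hat f,x+UH\}$ and $\cT=\{t:Z_t=0\}$ satisfy (i) and (ii). If the claim fails, then $f_H(j)=x+UH$ for all $j<K$. A time $t\notin\cT$ contributes at most $\lambda+Z_t\le(\lambda+1)Z_t$ to this advance. The times in $\cT$ therefore contribute at least $UH-\gamma\omega H\ge(1+2\gamma)\omega H$. This is a convoy, a contradiction. \qed
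\end{proof}

\begin{lemma}\label{randomskip}
Suppose each time is skipped independently with a fixed probability $\rho>0$. Let the jumps be independent of the skips, and independent copies of a fixed $Z$ with finite variance and $(\lambda+1)\E Z\le\gamma\omega/2$. Then $\Pr[X_H-x>(U+1)H]\to0$ as $H\to\infty$, uniformly in $x$ and the words $\sigma_t$.
\end{lemma}

\begin{proof}
Let $v_H\le(\lambda+\E Z)H$ be the supremum of $\E[X_H-x]$ over $x$ and the words. The Markov property gives $v_{H+H'}\le v_H+v_{H'}$. By Fekete's lemma, $v_H/H$ converges to $v=\inf_Hv_H/H$.

Given $\delta>0$, choose $H_1$ with $v_{H_1}\le(v+\delta)H_1$, and cut time into stretches of length $H_1$. Given the past, the advance in each stretch has mean at most $v_{H_1}$ and bounded variance. So $X_H-x$ is at most $\lceil H/H_1\rceil v_{H_1}$ plus a martingale of mean zero and variance $\mathcal O(H)$. Since $\delta$ is arbitrary,
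\begin{equation}\label{upper}
\E\max\{0,\,X_H-x-vH\}=o(H),
\end{equation}
uniformly in $x$ and the words.

With probability at least $\frac12$ the jumps satisfy the hypothesis of Claim~\ref{skip}. Given such jumps, the times it provides are all skipped with probability at least $\rho^K$. So $X_H-x<UH$ with probability at least $\rho^K/2$, for every $H$. If $v>U$, then \eqref{upper} gives
\[
v_H-vH\le o(H)-\tfrac12\rho^K(v-U)H<0
\]
for large $H$, contrary to the definition of $v$. Hence $v\le U$, and the lemma follows from \eqref{upper} and Markov's inequality. \qed
\end{proof}

\section{Measuring Progress}

We now show that no static simulation of the hard protocol outruns the walk. Let $m$ be a large integer and $\omega=m/h+1$. The parameters are chosen in the order $\gamma$, then $m$ (which fixes $w$), then $b$ and $\Lambda$.

Fix a channel $W_0$ of capacity at most $C+\gamma$ with output alphabet $O$, where $|O|\ge2$. Fix a static simulation together with its shared coins, and a set of \emph{blanked} steps. A blanked step delivers a fixed symbol, and every other step uses $W_0$. The inputs are uniform. Hidden constants may depend on $G$, $C$, $\gamma$, $W_0$ and $m$, but not on $b$, $\Lambda$, the simulation or the blanked set. We assume throughout that $b$ is large.

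\subsection{Histories and Trials}

The \emph{state} $R_p$ of party $p$ consists of its input, its private coins, and an independent noise variable for each of its transmissions. The states are independent, and we write $R_S=(R_p)_{p\in S}$. An \emph{announcement} is a value that one party computes from its state and the earlier announcements. A \emph{history} is a sequence of announcements, in which the earlier ones determine who announces next. We treat every channel output as an announcement by its sender. For the analysis we also insert announcements about the inputs, which the simulation ignores. They do not involve the noise of future steps.

We need two forms of the usual rectangle property. Both hold because the event conditioned on is an intersection of events that each concern one party, or one side of the cut.
\begin{itemize}
\item[(R1)] Given a history, the states are independent.
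\item[(R2)] Condition on a history, and run a fixed number of further steps. Let $\tau_S$ be their outputs on the arcs between $S$ and $V\setminus S$, in both directions. Then $R_S$ and $R_{V\setminus S}$ are independent given $\tau_S$. Moreover, $\tau_S$ and the states on either side determine all outputs on arcs that touch that side.
\end{itemize}

Each history determines a \emph{current node} on the true path, initially the root. Its depth is our measure of progress. A party's \emph{remaining input} is its input in the subtree of the current node. A history is \emph{fresh} if, given it, each party's remaining input takes every value with at most $4$ times the uniform probability. The empty history is fresh, and so is any history whose current node is a leaf.

A \emph{trial of depth $j$} consists of two rounds of announcements.
\begin{enumerate}
\item \textbf{Advance.} Each party $p$ announces $A_p$, its inputs at the top $j$ levels of the current subtree. These determine the next $j$ keys $Y$, and the current node moves down accordingly. If fewer than $j$ levels remain, it moves to a leaf.
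\item \textbf{Report.} Each party announces one bit, telling whether its new remaining input is heavy given the history after round 1.
\end{enumerate}
The trial \emph{succeeds} if the resulting history is fresh. Trials that reach a leaf always succeed, so we consider only the others. Let $F_p=(F_{p,y})_y$ be the table of $p$'s inputs in the subtrees $j$ levels below the old current node. Its new remaining input is $F_{p,Y}$.

\begin{clm}\label{trial}
Suppose that for every $p$ there is a random variable $Q_p$ such that:
\begin{enumerate}
\item[(a)] the history after round 1 determines $Q_p$, and is determined by $Q_p$ and $R_{V\setminus\{p\}}$;
\item[(b)] $F_p$ and $R_{V\setminus\{p\}}$ are independent given $Q_p$;
\item[(c)] $\Delta(F_p\mid Q_p)\le2^D$ and $\guess(Y\mid Q_p)\le q$.
\end{enumerate}
Then the trial fails with probability at most $2n\sqrt{6qD}$.
\end{clm}

\begin{proof}
By (a) and (b), $F_p$ has the same law given the history after round 1 as given $Q_p$, and it is independent of $Y$ given $Q_p$. Let $\epsilon_p$ be the probability that $p$ reports ``heavy'', given the history after round 1. Lemma~\ref{dilute} gives $\E\epsilon_p\le\sqrt{6qD}$.

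If $\epsilon_p\le\frac12$ and $p$ reports ``not heavy'', then its remaining input has density at most $2/(1-\epsilon_p)\le4$. By (R1), the other reports do not change this. So $p$ violates freshness with conditional probability at most $2\epsilon_p$, a bound that is trivial when $\epsilon_p>\frac12$. Now sum over $p$. \qed
\end{proof}

\subsection{One Phase}

Put $D_i=2n+\lceil mb\log|O|\rceil+ni$. To \emph{refresh} a history, we run trials numbered $0,1,2,\dots$, of depths $1,D_1,D_2,\dots$, until one succeeds.

\begin{lemma}\label{phase}
There is an integer random variable $J\ge0$ with $\E J^2\le2^{-\Omega(b)}$ and the following property. Condition on any fresh history whose current node has type $S$. Run a fixed sequence of at most $mb$ further steps, at most $b$ of them on $\delta^+(S)$, and then refresh. The number of levels by which the current node moves is dominated by $1+J$. The law of $J$ does not depend on $\Lambda$, the simulation or the blanked set.
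\end{lemma}

\begin{proof}
All probabilities are conditional on the given history. Let $z,r,g$ be the inputs at the current node, and $\kappa=g(z)\oplus r$. By (R1), the joint remaining input has density at most $4^n$.

\emph{The first trial.} Take $Q_p=(\tau_{\{p\}},A_p)$. Conditions (a) and (b) of Claim~\ref{trial} follow from (R2), and $\Delta(F_p\mid Q_p)\le2^{D_0}$ follows from (G1) and (G2). We show that $\guess(\kappa\mid Q_p)\le2^{-\Omega(b)}$.

The state $R_{V\setminus S}$ is independent of $R_S$, which contains $z$. Once $R_{V\setminus S}$ is fixed, $\tau_S$ is determined by the outputs of the unblanked steps on $\delta^+(S)$. There are at most $b$ of these, so Lemma~\ref{converse} gives
\begin{equation}\label{zhidden}
\guess(z\mid\tau_S,R_{V\setminus S})\le2^{-\Omega(b)}.
\end{equation}

Let $\hat\kappa$ be the best guess for $\kappa$ from $Q_p$. By (R2), it is a function of $\tau_S$ and the states on $p$'s side of the cut. Put $Q=\tau_S$ if $p\in S$, and $Q=(\tau_S,\hat\kappa)$ otherwise. In both cases $R_S$ and $R_{V\setminus S}$ are independent given $Q$, the variable $Q$ is a function of $(\tau_S,R_{V\setminus S})$, and $\hat\kappa$ is a function of $(Q,R_S)$.

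By \eqref{zhidden}, $\guess(z\mid Q)\le2^{-\Omega(b)}$. By (G1), $\Delta(g\mid Q)\le2^{D_0+k}$, and $D_0+k=\mathcal O(b)$. So by Lemma~\ref{dilute}, entry $z$ of $g$ is heavy given $Q$ with probability $2^{-\Omega(b)}$. Conditioning on $(Q,R_S)$ fixes $z$, $r$ and $\hat\kappa$, and gives $g$ the same law as conditioning on $Q$. Hence the probability that $g(z)$ equals $\hat\kappa\oplus r$ and is not heavy is at most $2^{1-k}$. Thus $\Pr[\hat\kappa=\kappa]\le2^{-\Omega(b)}$. By Claim~\ref{trial}, trial $0$ fails with probability $2^{-\Omega(b)}$.

\emph{Later trials.} Imagine that the trials continue even after a success. The probability that the real process reaches and fails trial $i$ is at most the probability that trial $i$ fails in this imagined process. Just before trial $i$, let $\mathcal H_i$ be the history and $\mathcal X_i$ the joint remaining input. Subtrees at equal depth have the same shape, so $\mathcal X_i$ ranges over a fixed set.

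We have $\Delta(\mathcal X_i\mid\mathcal H_i)\le2^{D_i}$. For $i=0$ this is (G1). Round 1 of a trial does not increase this quantity, by (G2) and (G3), and round 2 multiplies it by at most $2^n$, by (G1).

For $i\ge1$ take $Q_p=(\mathcal H_i,A_p)$. Condition (a) is clear and (b) follows from (R1). By (G2), (G3) and property (K),
\[
\Delta(F_p\mid Q_p)\le2^{D_i},\qquad\guess(Y\mid Q_p)\le2^{D_i-kD_i}.
\]
So trial $i$ fails with probability at most $2n(6D_i2^{-(k-1)D_i})^{1/2}\le2^{-D_i}$.

Since $D_i\ge b+i$, there is a constant $c>0$ such that each trial $i\ge1$ is reached with probability at most $2^{-cb-i}$. Let $I\geq0$ be an integer random variable with $\Pr[I\ge i]=2^{-cb-i}$ for $i\ge1$, and put $J=ID_I$. Then $1+J$ dominates the number of levels, and $\E J^2=\mathcal O(b^2)2^{-cb}$. \qed
\end{proof}

\subsection{The Whole Simulation}

Cut the simulation into $H$ \emph{blocks} of $mb$ steps, adding dummy steps if necessary. We attach a word to each block by going through its steps in order. After a step on arc $a$, write down each $S\in\cS$ with $a\in\delta^+(S)$ for which the number of steps on $\delta^+(S)$ in this block has just reached a multiple of $b$. After the last step, write down every $S\in\cS$ once more. By \eqref{dual}, the word has weight at most $\frac{mb}{hb}+1=\omega$. The resulting words $\sigma_1,\dots,\sigma_H\in\Sigma_\omega$ do not depend on the blanked set.

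\begin{lemma}\label{reduce}
There is an integer random variable $Z\ge0$ with $\E Z^2\le2^{-\Omega(b)}$, whose law does not depend on $\Lambda$, the simulation or the blanked set, such that the following holds. Let $X$ be the walk from $0$ with words $\sigma_t$ and independent jumps distributed as $Z$, which skips the fully blanked blocks. For every $d\le\Lambda$, the simulation succeeds with probability at most
\[
\Pr[X_H>d]+4^n2^{-k(\Lambda-d)}.
\]
\end{lemma}

\begin{proof}
Suppose a block with word $\sigma$ begins with a fresh history at depth $x$. If the block is fully blanked, its outputs are constants, and the history stays fresh at depth $x$.

Otherwise, scan $\sigma$ from the left. If the current node has type $S$, move to the next occurrence of $S$, run the simulation through the step after which it was written, and refresh. Repeat this as long as possible. Each stretch has at most $b$ steps on $\delta^+(S)$, so Lemma~\ref{phase} applies to it. If there is no next occurrence, the scan has entered the final list of all letters, so the whole block has been run. If a leaf is reached, we simply run the remaining steps. In either case the block ends with a fresh history.

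The block has at most $\lambda$ refreshes. Let $J'$ be the total number of levels they move beyond one each. By Lemma~\ref{phase}, $J'$ is dominated by the sum of $\lambda$ independent copies of $J$. Let $Z$ be $\lambda+1$ times this sum. If $J'=0$, the scan is greedy matching and ends at depth at most $x\cdot\sigma$. Otherwise it ends at depth at most $x+\lambda+J'\le x+(\lambda+1)J'$. So, given the history before the block, the new depth is dominated by $(x\cdot\sigma)+Z$. Since $x\cdot\sigma$ is nondecreasing in $x$, induction shows that the final depth is dominated by $X_H$.

Now condition on a final history of depth at most $d$, and on $R_1$. This fixes the output of party 1. By (R1) and freshness, the other remaining inputs have joint density at most $4^n$. By (K), party 1 names the rest of the true path with probability at most $4^n2^{-k(\Lambda-d)}$. \qed
\end{proof}

We can now prove the results stated in the introduction.

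\begin{proof}[of Theorem \ref{main}]
\emph{Item 1.} Choose $\gamma$ so small that
\[
(1+4\gamma)(1-\eta)\big(1+(n+3)\gamma/C\big)\le1-\eta/2 .
\]
Let $y^*$ be an output of $W$ that is possible under every input. For small $\alpha>0$, a use of $W$ is equivalent to delivering $y^*$ with probability $\alpha$, and otherwise using the channel $W_0=(W-\alpha\mathbf 1_{y^*})/(1-\alpha)$. Capacity is continuous, so we can fix $\alpha$ such that $W_0$ has capacity at most $C+\gamma$.

Choose $m$ so large that Lemma~\ref{word} applies and $U+1\le(1+4\gamma)m/h$. Choose $b$ so large that Lemma~\ref{reduce} applies, $(\lambda+1)\E Z\le\gamma\omega/2$, $\ell+nk\le(C+(n+3)\gamma)b$, and $k$ exceeds the desired message length. Take the protocol of Section~\ref{hard}, and let $\Lambda\to\infty$.

A simulation with overhead at most $(1-\eta)h/C$ can be padded to $H=\lceil(1-\eta)hL/(Cmb)\rceil$ blocks. Put $d=(U+1)H$. Then
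\begin{equation}\label{short}
d\le(1+4\gamma)(1-\eta)\frac{L}{Cb}+U+1\le(1-\eta/2)\Lambda+U+1 .
\end{equation}
Fix the shared coins. Each step is blanked independently with probability $\alpha$. Apply Lemma~\ref{reduce} to each blanked set, and average. In the resulting walk, each time is skipped independently with probability $\rho=\alpha^{mb}$. The first term of the bound is $o(1)$ by Lemma~\ref{randomskip}, and the second is $o(1)$ by \eqref{short}. Both estimates are uniform in the simulation and its shared coins.

\emph{Item 2.} Let $W_0$ be the noiseless binary channel and $C=1$. Choose $\gamma$, $m$, $H$ and $d$ as above, but take $b=\lceil c\log\Lambda\rceil$ for a large constant $c$. By Claim~\ref{skip} with all jumps zero, there are fewer than $K$ blocks whose skipping gives $X_H<UH$. The adversary sets every bit of these blocks to $0$, using at most $Kmb=\mathcal O(\log L)$ flips. Since $H=\mathcal O(\Lambda)$, the probability of any nonzero jump is at most $H2^{-\Omega(b)}=o(1)$. Lemma~\ref{reduce} and \eqref{short} complete the argument.

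\emph{Balance.} On the complete network, relay each key along a path. By Lemma~\ref{word}, party $p$ sends $z$ and $r$ in a $(1\pm\gamma)/n+o(1)$ fraction of the phases. It sends at most $k$ other bits per phase. As $k/\ell=\mathcal O(\gamma/C)$, its share is $(1\pm\eta)/n$ when $\gamma$ is small enough.

\emph{Item 4.} Take a small $\gamma>0$, and apply part (a) or (b) of Claim~\ref{route}. Let $B$ be the least multiple of the period with $11n^2\le\gamma B$, and pad the periodic protocol to $M$ chunks. Apply Lemma~\ref{periodic} with $E=\lfloor\gamma M/(6B+2)\rfloor$. The simulation has length at most $(1+\gamma)^2MB$. For large $L$ it tolerates an error fraction $\Omega(\gamma/B^2)$.

\emph{Item 3.} Take a small $\gamma>0$, and apply part (c) of Claim~\ref{route}. Let a chunk consist of a fixed number of periods, with $a\ge11n^2/\gamma$ packets in all, so that $B=as$. Apply Lemma~\ref{periodic} with $M$ and $E$ as in item 4, and treat each control bit as one more packet.

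By the channel coding theorem \cite{Gal68}, for large $s$ a packet can be sent in at most $(1+\gamma)s/C$ uses of $W$ with maximal error probability $2^{-\Omega(s)}$. Whatever the past, an iteration then contains an error with probability at most $2a\cdot2^{-\Omega(s)}$. Fix $s$ so large that this is below $\gamma/(4(6B+2))$. By a Chernoff bound, at most $E$ iterations contain errors with probability $1-o(1)$. The number of channel uses is at most $(1+\gamma)^3MB/C$. If $k_0\ge2nPs/\gamma$, then $MB\le(1+\gamma)hL$ for large $L$. \qed
\end{proof}

\begin{proof}[of Corollary \ref{cor}]
Items 1 and 2 of Theorem~\ref{main} bound the worst-case overhead below by $h(G)$ at every positive noise rate. Item 4 bounds it above by $(1+\eta)\tour(G)$ for small adversarial noise, and hence for small random noise. On undirected Hamiltonian networks and trees, $h(G)=\tour(G)$ has the stated value.

For the last assertion we need an upper bound at error fraction $c/n$. Each bit of $\pi$ can be delivered in two rounds of a protocol that uses all $2(n-1)$ arcs of a spanning star in every round. By \cite[Proposition 1]{HS16}, a $T$-round protocol of this kind on a digraph with $a$ arcs can be compiled into one with $\mathcal O(T)$ rounds that tolerates an $\Omega(1/a)$ fraction of adversarial errors. The result is static and has overhead $\mathcal O(n)$. \qed
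\end{proof}

\begin{thebibliography}{GHKRW16}

\bibitem[BEGH16]{BEGH16} M. Braverman, K. Efremenko, R. Gelles, and B. Haeupler. Constant-rate coding for multiparty interactive communication is impossible. In \emph{STOC}, 2016.

\bibitem[BK12]{BK12} Z. Brakerski and Y. T. Kalai. Efficient interactive coding against adversarial noise. In \emph{FOCS}, 2012.

\bibitem[BKOS19]{BKOS19} A. Ben-Yishai, Y.-H. Kim, O. Ordentlich, and O. Shayevitz. A lower bound on the essential interactive capacity of binary memoryless symmetric channels. arXiv:1908.07367, 2019.

\bibitem[DORS08]{DORS08} Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. \emph{SIAM J. Comput.}, 38(1), 2008.

\bibitem[EKPS23]{EKPS23} K. Efremenko, G. Kol, D. Paramonov, and R. R. Saxena. The rate of interactive codes is bounded away from 1. In \emph{STOC}, 2023. ECCC TR24-112.

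\bibitem[Gal68]{Gal68} R. G. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem[GHKRW16]{GHKRW16} R. Gelles, B. Haeupler, G. Kol, N. Ron-Zewi, and A. Wigderson. Towards optimal deterministic coding for interactive communication. In \emph{SODA}, 2016.

\bibitem[GK17]{GK17} R. Gelles and Y. T. Kalai. Constant-rate interactive coding is impossible, even in constant-degree networks. In \emph{ITCS}, 2017.

\bibitem[GKR19]{GKR19} R. Gelles, Y. T. Kalai, and G. Ramnarayan. Efficient multiparty interactive coding for insertions, deletions and substitutions. arXiv:1901.09863, 2019.

\bibitem[Hae14]{Hae14} B. Haeupler. Interactive channel capacity revisited. In \emph{FOCS}, 2014. arXiv:1408.1467.

\bibitem[HK70]{HK70} M. Held and R. M. Karp. The traveling-salesman problem and minimum spanning trees. \emph{Operations Research}, 18(6), 1970.

\bibitem[HS16]{HS16} W. M. Hoza and L. J. Schulman. The adversarial noise threshold for distributed protocols. In \emph{SODA}, 2016. Numbering as in arXiv:1412.8097.

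\bibitem[JKL15]{JKL15} A. Jain, Y. T. Kalai, and A. Lewko. Interactive coding for multiparty protocols. In \emph{ITCS}, 2015.

\bibitem[KR13]{KR13} G. Kol and R. Raz. Interactive channel capacity. In \emph{STOC}, 2013.

\bibitem[LV15]{LV15} A. Lewko and E. Vitercik. Balancing communication for multi-party interactive coding. arXiv:1503.06381, 2015.

\bibitem[MNSW98]{MNSW98} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 57(1), 1998.

\bibitem[Ros20]{Ros20} M. Rosenfeld. Another approach to non-repetitive colorings of graphs of bounded degree. \emph{Electron. J. Combin.}, 27(3), 2020.

\bibitem[RS94]{RS94} S. Rajagopalan and L. J. Schulman. A coding theorem for distributed computation. In \emph{STOC}, 1994.

\bibitem[RU06]{RU06} A. Rumyantsev and M. Ushakov. Forbidden substrings, Kolmogorov complexity and almost periodic sequences. In \emph{STACS}, 2006.

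\bibitem[Sch92]{Sch92} L. J. Schulman. Communication on noisy channels: A coding theorem for computation. In \emph{FOCS}, 1992.

\bibitem[Sch96]{Sch96} L. J. Schulman. Coding for interactive communication. \emph{IEEE Trans. Inf. Theory}, 42(6), 1996.

\bibitem[Sha48]{Sha48} C. E. Shannon. A mathematical theory of communication. \emph{Bell System Technical Journal}, 27, 1948.

\bibitem[Unr07]{Unr07} D. Unruh. Random oracles and auxiliary input. In \emph{CRYPTO}, 2007.

\bibitem[Wol78]{Wol78} J. Wolfowitz. \emph{Coding Theorems of Information Theory}. Springer, third edition, 1978.

\end{thebibliography}
\end{document}
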